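# Branching Predicted-Flow Control Barrier Functions for Robust Safety on Nearly the Whole Reach-Avoid Set

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Predicted-flow control barrier functions (P-CBFs) certify a control plan by checking that its predicted flow is safe and ends in a backup set. Safari and Hoagg showed that, if the model is exact, then an always-feasible convex optimization can update the plan and the control while preserving this certificate. We extend that guarantee to unmeasured disturbances of prescribed size, with arbitrarily little conservatism. The setting is a Lipschitz system that is jointly affine in the control and the disturbance, with a compact convex control set, a polytopic disturbance set, and a known robust backup set. We replace the single plan with a tree of plans driven by the vertices of the polytope. From any certified initial plan, the optimization remains feasible, the horizon never collapses, and the state is safe under every measurable disturbance. The certified set contains every state that some causal controller can robustly steer to the backup set, over the horizon, with safety margin above $\varepsilon$. This takes $\exp(O(1/\varepsilon))$ predicted flows, where the constant depends on the horizon, the polytope, and bounds on the data, but not on the state dimension. This order is optimal in the worst case over dimensions and norms, for every certificate based on local evaluations of the safety function.

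**INDEX TERMS** Constrained control, robust control, predictive control for nonlinear systems, differential games.

## I. INTRODUCTION

A vehicle operating near obstacles must remain safe despite limited actuation, wind, modeling error, and the motion of other agents. Control barrier functions (CBFs) reduce safety to an affine constraint on the current control [3], but a valid CBF is hard to find when the control is bounded. Backup CBFs [4] avoid this synthesis by certifying each state from which a fixed controller safely reaches a small invariant set.

Safari and Hoagg [1] replaced the fixed controller with a plan that is optimized in real time. Their main result [1, Theorems 3 and 4, Corollary 3] states that, given a backup set, one convex optimization for the control and the plan rate is feasible and keeps the predicted flow safe. The horizon may shrink to zero, at which point a backup control takes over. In [2], they obtain a fixed horizon and treat non-control-affine systems. Both results assume an exact model, and [1] leaves disturbances and model uncertainty open. Neither result compares the certified set with the set that could be kept safe.

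There are three established ways to treat disturbances. Robust backup CBFs [5], [6] enclose the disturbed trajectories of one feedback in a tube. Even an exact tube can miss states that have a large safety margin (see Example 1). Hamilton–Jacobi–Isaacs (HJI) methods [7] approximate the best possible set, but they use grids that grow exponentially with the state dimension. Finally, scenario-tree predictive control plans a response to each sequence of extreme disturbances. This is exact for discrete-time linear systems with convex constraints [8]. For nonlinear systems [9], safety under extreme disturbances does not by itself imply safety under intermediate ones.

This article develops a *branching P-CBF*. Under Lipschitz bounds and a robust backup assumption (Assumptions 1 and 2), and with a sufficiently fine tree, we prove the following.

1. The optimization is always feasible. From a certified plan, closed-loop solutions exist for all time and are safe under every admissible disturbance (Theorems 1 and 2).
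2. The certified set $\mathcal X$ satisfies $\{V_T>\varepsilon\}\subseteq\mathcal X\subseteq\{V_T>0\}$, where $V_T$ is the value of the reach-avoid game and $\varepsilon$ is explicit (Theorem 3). If all uncertainty enters through the polytope, then $\varepsilon$ can be made arbitrarily small.
3. For linear systems with concave barrier functions and a large enough gain, the optimization excludes no control wherever the game value exceeds $2\varepsilon$ (Corollary 1).
4. For a box of $q$ disturbances, $\exp(O(q/\varepsilon))$ predicted flows suffice in every dimension. Some high-dimensional systems, with a non-Euclidean norm, require $\exp(\Omega(q/\varepsilon))$ (Corollary 2 and Theorem 4).

Several ingredients are classical. Tracking an auxiliary model is the control-with-a-guide method of Krasovskii and Subbotin [10]. Our guide uses the accumulated-error rule of sigma-delta modulation and sum-up rounding [11]. Constraint tightening by Lipschitz constants is from [12], and continuous plan updates with occasional resets appear in [13]. Time discretization of games goes back to Fleming [14], and trees are known to avoid dependence on the size of the state space [15], [16]. The lower bound uses the hidden-bump argument of information-based complexity [17]. Our contribution is to combine these tools into a P-CBF that is sound for all time and nearly maximal, and to show that its size is of optimal order.

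Section II constructs the guide, and Section III states the problem. Section IV defines the branching P-CBF. Section V presents the control and the main results, and Section VI bounds the number of predicted flows.

## II. VERTEX ROUNDING OF DISTURBANCES

Fix any norm $\|\cdot\|$ on $\mathbb R^n$, and consider

$$
\dot x=F(x,u,w)+d,\qquad F(x,u,w)\triangleq f(x)+g(x)u+p(x)w, \tag{1}
$$

where $f,g,p$ are continuously differentiable. The control takes values in a compact convex set $\mathcal U\subset\mathbb R^m$. The disturbance $w$ takes values in a polytope $\mathcal W\subset\mathbb R^q$ that contains $0$ and has vertex set $\mathcal A$. The residual satisfies $\|d(t)\|\le\delta$. Both $w$ and $d$ are measurable functions of time that are unknown to the controller.

The signal $w$ can represent wind, uncertain coefficients of $f$, or the inputs of other agents whose states are part of $x$. The signal $d$ collects any remaining error, such as error in $g$.

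The safe set and backup set are $\mathcal C_{\rm s}\triangleq\{h_{\rm s}\ge0\}$ and $\mathcal C_{\rm b}\triangleq\{h_{\rm b}\ge0\}\subseteq\mathcal C_{\rm s}$, where $h_{\rm s},h_{\rm b}\colon\mathbb R^n\to\mathbb R$ are continuously differentiable.

**Assumption 1.** The functions $h_{\rm s}$ and $h_{\rm b}$ are 1-Lipschitz. There are known $L,M>0$ and $\sigma\ge0$ such that $F(\cdot,u,w)$ is $L$-Lipschitz for all $(u,w)\in\mathcal U\times\mathcal W$, and

$$
\|F(x,u,w)\|\le M,\qquad \|p(x)s\|+\frac1L\Big\|\frac{\partial[p(x)s]}{\partial x}\big(F(x,u,w)+d\big)\Big\|\le\sigma \tag{2}
$$

for all $x\in\mathcal C_{\rm s}$, $u\in\mathcal U$, $w,s\in\mathcal W$, and $\|d\|\le\delta$.

If $\mathcal C_{\rm s}$ is compact, then Assumption 1 can be arranged by modifying the data away from $\mathcal C_{\rm s}$ and rescaling $h_{\rm s}$ and $h_{\rm b}$. For constant $p$, the number $\sigma$ is simply a bound on $\|pw\|$.

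Assumption 1 has two immediate consequences for solutions of $\dot y=F(y,u,w)$.

- **(P1)** Two solutions with the same $u$ and $w$ separate by at most a factor $e^{Lt}$ in time $t$.
- **(P2)** If $h_{\rm s}(y)>M\eta$ at one end of an interval of length at most $\eta$, then on that interval $y$ stays in $\mathcal C_{\rm s}$ and has speed at most $M$.

The first lemma allows an accumulated disturbance to be paid off one vertex at a time. It is a standard consequence of Carathéodory's theorem.

**Lemma 1.** Let $\kappa=q+1$, or let $\kappa=2$ if $\mathcal W=[-1,1]^q$. Then $\kappa\mathcal W=\mathcal A+(\kappa-1)\mathcal W$.

*Proof.* Convexity gives $\supseteq$. A point of $(q+1)\mathcal W$ is a nonnegative combination of at most $q+1$ vertices with weights that sum to $q+1$. One weight is at least $1$, and subtracting that vertex leaves a point of $q\mathcal W$. For the box, subtract the vector of signs, with $\operatorname{sgn}0=1$. ∎

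Fix this $\kappa$, let $\Delta>0$, and define

$$
\rho\triangleq\kappa\sigma\Delta+\delta/L,\qquad \rho_j\triangleq\rho e^{Lj\Delta}. \tag{3}
$$

Next, we compare $x$ with a *guide* $\xi$ that is driven by one vertex. For $\delta=0$, their distance is $O(\Delta)$, but all except $O(\Delta^2)$ of it can be carried forward as accumulated disturbance.

**Lemma 2.** Let Assumption 1 hold, let $b\in\mathcal A$, and let $u\colon[0,\Delta]\to\mathcal U$ be measurable. Let $x$ solve (1), and let $\dot\xi=F(\xi,u,b)$. Suppose that $h_{\rm s}(x(0))>0$, that $h_{\rm s}(\xi)>\rho_1$ on $[0,\Delta]$, and that

$$
x(0)=\xi(0)+p(x(0))s_0,\qquad s_0\in\Delta b+(\kappa-1)\Delta\mathcal W. \tag{4}
$$

Then $h_{\rm s}(x(t))>0$ and $\|x(t)-\xi(t)\|\le\rho e^{Lt}$ on $[0,\Delta]$. Furthermore,

$$
\min_{s\in\kappa\Delta\mathcal W}\|x(\Delta)-\xi(\Delta)-p(x(\Delta))s\|\le\rho_1-\rho_0. \tag{5}
$$

*Proof.* Define $s(t)\triangleq s_0+\int_0^t(w-b)$, and let $\bar w\in\mathcal W$ be the mean of $w$ on $[0,t]$. By (4) and convexity,

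$$
s(t)=\Big(1-\frac t\Delta\Big)s_0+\frac t\Delta\big(s_0-\Delta b+\Delta\bar w\big)\in\kappa\Delta\mathcal W.
$$

The error $E\triangleq x-\xi-p(x)s$ satisfies $E(0)=0$ and, almost everywhere,

$$
\dot E=F(x,u,b)-F(\xi,u,b)+d-\frac{\partial[p(x)s]}{\partial x}\dot x .
$$

As long as $x$ remains in $\mathcal C_{\rm s}$, (2) gives

$$
\|\dot E\|\le L\|E\|+L\kappa\sigma\Delta+\delta=L(\|E\|+\rho).
$$

Hence, $\|E(t)\|\le\rho(e^{Lt}-1)$ and $\|x(t)-\xi(t)\|\le\|E(t)\|+\kappa\sigma\Delta\le\rho e^{Lt}$.

At a first time with $h_{\rm s}(x)=0$, this estimate would give $h_{\rm s}(x)\ge h_{\rm s}(\xi)-\rho_1>0$. Thus, there is no such time, and the estimates hold on $[0,\Delta]$. Taking $s=s(\Delta)$ yields (5). ∎

## III. PROBLEM FORMULATION

We use a quantitative, robust form of the backup assumption in [1].

**Assumption 2.** There are a known $\varepsilon_0>0$ and a known map $u_{\rm b}\colon\mathcal C_{\rm b}\to\mathcal U$, not necessarily continuous, such that $h_{\rm s}>\varepsilon_0$ on $\mathcal C_{\rm b}$ and

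$$
h_{\rm b}'(y)F(y,u_{\rm b}(x),w)\ge L\varepsilon_0 \tag{6}
$$

whenever $0\le h_{\rm b}(x)\le\varepsilon_0$, $\|y-x\|\le\varepsilon_0$, and $w\in\mathcal W$.

**Remark 1.** Suppose that $\mathcal C_{\rm b}$ is compact, that $h_{\rm s}>0$ on $\mathcal C_{\rm b}$, and that $\max_{u}\min_{w}h_{\rm b}'(x)F(x,u,w)>0$ wherever $h_{\rm b}(x)=0$. By uniform continuity, Assumption 2 then holds for all small $\varepsilon_0$, with $u_{\rm b}(x)$ any maximizer. For $\mathcal W=\{0\}$, the last condition follows from [1, Assumption 1].

A *strategy* is a map from disturbances $w$ to admissible controls such that disturbances that agree almost everywhere on $[0,t]$ produce controls that agree almost everywhere on $[0,t]$. The *reach-avoid value* with horizon $S$ is

$$
V_S(x_0)\triangleq\sup_{\text{strategies}}\ \inf_{w}\ \min\Big\{\min_{t\in[0,S]}h_{\rm s}(x(t)),\ h_{\rm b}(x(S))\Big\}, \tag{7}
$$

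where $x$ solves (1) from $x_0$ with $d=0$. Strategies may be discontinuous, may have unlimited memory, and may even measure $w(t)$. Thus, no causal controller can guarantee a margin greater than $V_S$. By (P1), $V_S$ is $e^{LS}$-Lipschitz.

**Problem 1.** Given a horizon $T>0$ and a small accuracy $\varepsilon>0$, design a P-CBF control whose convex optimization is always feasible and that keeps (1) in $\mathcal C_{\rm s}$ for all time, under every disturbance, from every $x_0$ with $V_T(x_0)>\varepsilon$.

A single plan cannot solve Problem 1, even if it is a feedback plan as in [2]. The following example illustrates the known weakness of continuous strategies in differential games [10].

**Example 1.** Let $\dot x_1=1$ and $\dot x_2=u+p_2(x_1)w$, with $\mathcal U=\mathcal W=[-1,1]$ and $x(0)=0$. Here, $p_2\ge0$ is smooth, is supported in $[0,1]$, and has integral $4$. Let

$$
h_{\rm s}(x)=\sqrt{(x_1-3)^2+x_2^2+1}-\sqrt2,\qquad h_{\rm b}(x)=x_1-5,\qquad T=6 .
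$$

The obstacle is the unit disk centered at $(3,0)$, and both assumptions hold in the Euclidean norm.

Using $u=0$ until $t=1$ and $u=\operatorname{sgn}x_2(1)$ afterward gives $|x_2(t)|\ge t-1$. Hence, $V_6(0)\ge\sqrt3-\sqrt2$.

Now consider any admissible locally Lipschitz feedback $u=\pi(t,x)$, and let $w$ be constant. Then $x_2(3)$ is continuous in $w$, is at least $1$ for $w=1$, and is at most $-1$ for $w=-1$. Therefore, some $w$ drives the state through the center of the obstacle. No tube around such a feedback can certify the origin. ▲

## IV. BRANCHING PREDICTED-FLOW CONTROL BARRIER FUNCTIONS

Let $N\ge2$ and $r\ge1$ be integers, and define $\Delta\triangleq T/N$, $\eta\triangleq\Delta/r$, and $\tau_i\triangleq i\eta$. We call $[(j-1)\Delta,j\Delta)$ *stage* $j$ and $[\tau_{i-1},\tau_i)$ *step* $i$. Step $i$ lies in stage $j(i)\triangleq\lceil i/r\rceil$. The accuracy of the construction is

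$$
\varepsilon\triangleq(\rho+M\eta)e^{LT}=\Big(\frac{\kappa\sigma T}{N}+\frac{MT}{rN}+\frac\delta L\Big)e^{LT}. \tag{8}
$$

Let $b\in\mathcal A$ be the vertex that currently drives the guide. A *scenario* is a word $a=(a_1,\ldots,a_N)\in\mathcal A^N$ with $a_1=b$.

A *plan* $\theta$ assigns a control $\theta_i^a\in\mathcal U$ to each step and scenario, where $\theta_i^a$ depends only on $a_1,\ldots,a_{j(i)}$. After identifying the entries that must be equal, the plans form the compact convex set

$$
\Theta\triangleq\mathcal U^D,\qquad D\triangleq r\sum_{j=0}^{N-1}|\mathcal A|^j .
$$

The augmented state is $\bar x\triangleq(\xi,\theta,\gamma,b)$, where $\gamma\in[0,\Delta]$ is the planning-time shift. The *predicted flow* $\varphi_a(\cdot;\bar x)\colon[\gamma,T]\to\mathbb R^n$ satisfies

$$
\varphi_a(\gamma;\bar x)=\xi,\qquad \frac{\partial\varphi_a}{\partial\tau}=F(\varphi_a,\theta_i^a,a_{j(i)})\quad\text{on step }i. \tag{9}
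$$

The barrier functions are

$$
\psi_i^a(\bar x)\triangleq h_{\rm s}(\varphi_a(\tau_i;\bar x))-M\eta-\rho_{j(i)},\qquad
\psi_{\rm t}^a(\bar x)\triangleq h_{\rm b}(\varphi_a(T;\bar x))-\rho_N, \tag{10}
$$

where $1\le i\le rN$ and $\tau_i\ge\gamma$. Let $\bar\Psi$ be the set of $\bar x$ with $\theta\in\Theta$ at which all these functions are positive.

By (P2), if $\bar x\in\bar\Psi$ and $\tau\in[\tau_{i-1},\tau_i]\cap[\gamma,T]$, then

$$
h_{\rm s}(\varphi_a(\tau;\bar x))\ge\psi_i^a(\bar x)+\rho_{j(i)}>\rho_1. \tag{11}
$$

Thus, finitely many barrier functions certify every predicted flow at every planning time.

Using Lemma 1, fix $b_0\in\mathcal A$ with $0\in b_0+(\kappa-1)\mathcal W$. The *certified set* is

$$
\mathcal X\triangleq\{x_0:(x_0,\theta,0,b_0)\in\bar\Psi\text{ for some }\theta\in\Theta\}.
$$

Every strategy with margin above $\varepsilon$ can be converted into a certified plan.

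**Proposition 1.** Let Assumption 1 hold, and let $\gamma\in[0,\Delta)$ and $b\in\mathcal A$. If $V_{T-\gamma}(\xi)>\varepsilon$, then $(\xi,\theta,\gamma,b)\in\bar\Psi$ for some $\theta\in\Theta$.

*Proof.* Take a strategy on $[\gamma,T]$ whose payoff from $\xi$ exceeds $\varepsilon$ for every disturbance. Let $u_a$ be its response to the disturbance that equals $a_j$ on stage $j$, and let $y_a$ be the resulting trajectory.

Define $\theta_i^a$ as the mean of $u_a$ over the part of step $i$ after $\gamma$. Assign a fixed control to the steps that have already ended. Since $\mathcal U$ is convex and the strategy is causal, $\theta\in\Theta$.

Consider one step, or its part after $\gamma$, and let $y^0$ be the value of $y_a$ at its beginning. Let $z$ start from $y^0$ with control $\theta_i^a$ and the same disturbance. Since $h_{\rm s}(y^0)>\varepsilon\ge M\eta$, (P2) shows that $y_a$ and $z$ have speed at most $M$. The functions $F(y^0,u_a,a_{j(i)})$ and $F(y^0,\theta_i^a,a_{j(i)})$ have equal integrals over this interval. Hence,

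$$
\|y_a(\tau_i)-z(\tau_i)\|\le2\int_0^\eta LMt\,{\rm d}t=LM\eta^2 .
$$

Propagating these errors with (P1) gives

$$
\|\varphi_a(\tau_i;\bar x)-y_a(\tau_i)\|\le LM\eta^2\frac{e^{LT}-1}{e^{L\eta}-1}\le M\eta(e^{LT}-1).
$$

Therefore, every function in (10) exceeds $\varepsilon-M\eta e^{LT}-\rho_N=0$. ∎

## V. ROBUST SAFE OPTIMAL FLOW CONTROL

The controller evolves continuously within each stage and performs an update at the times $k\Delta$. It measures $x$ only at those times.

### A. OPTIMIZATION-BASED CONTROL

Between updates,

$$
\dot\xi=F(\xi,u,b),\qquad\dot\theta=\omega,\qquad\dot\gamma=1, \tag{12}
$$

and the same $u$ is applied to (1). For $\gamma\in[\tau_{l-1},\tau_l)$ with $l\le r$, the planned control $u_{\rm p}\triangleq\theta_l^a$ does not depend on $a$.

Let $\alpha>0$. Define $K(\bar x)$ as the set of $(\hat u,\hat\omega)$ such that $\hat u\in\mathcal U$, $\theta+\hat\omega/\alpha\in\Theta$, and

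$$
\frac{\partial\psi}{\partial\xi}g(\xi)(\hat u-u_{\rm p})+\frac{\partial\psi}{\partial\theta}\hat\omega+\alpha\psi\ge0 \tag{13}
$$

for every $\psi=\psi_{\rm t}^a$ and every $\psi=\psi_i^a$ with $i\ge l$.

Let $J(\bar x)$ be the average over scenarios of an integral-plus-terminal cost of the predicted flow, with continuously differentiable running and terminal costs. Following [1], we select

$$
(u,\omega)=\operatorname*{argmin}_{(\hat u,\hat\omega)\in K(\bar x)}\ \frac{\partial J}{\partial\xi}g(\xi)\hat u+\frac{\partial J}{\partial\theta}\hat\omega+(\hat u-u_{\rm p})^\top Q_u(\hat u-u_{\rm p})+\hat\omega^\top Q_\omega\hat\omega, \tag{14}
$$

where $Q_u,Q_\omega\succ0$. When $\mathcal U$ is a polytope, (14) is a quadratic program with finitely many constraints.

**Theorem 1.** Let Assumption 1 hold. For every $\bar x\in\bar\Psi$ with $\gamma<\Delta$, the set $K(\bar x)$ is nonempty, compact, and convex, and (14) has a unique solution.

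*Proof.* The set $K(\bar x)$ is the intersection of a compact convex set with closed half-spaces. It contains $(u_{\rm p},0)$, at which the left side of (13) equals $\alpha\psi>0$. The objective is continuous and strictly convex. ∎

We also need existence of solutions between updates. The proof is deferred to the Appendix.

**Proposition 2.** Let Assumption 1 hold. From every $\bar x\in\bar\Psi$ with $\gamma=0$, the system (12), (14) has a solution. Every solution extends until $\gamma=\Delta$ and remains in $\bar\Psi$.

### B. BRANCH SELECTION AND HORIZON RENEWAL

When $\gamma=\Delta$, measure $x$ and form $\bar x^+=(\xi^+,\theta^+,0,b^+)$ as follows. Ties are broken by any fixed rule.

- **(U1)** Choose $s\in\kappa\Delta\mathcal W$ to minimize $\|x-\xi-p(x)s\|$, and set $\xi^+\triangleq x-p(x)s$. This is a convex problem in $q$ variables.
- **(U2)** Choose $b^+\in\mathcal A$ with $s\in\Delta b^+ +(\kappa-1)\Delta\mathcal W$, as Lemma 1 permits.
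- **(U3)** For each new scenario $a^+$, consider the old scenario $a\triangleq(b,a_1^+,\ldots,a_{N-1}^+)$. On steps $i\le r(N-1)$, give $a^+$ the controls $\theta^a_{i+r}$. On the last $r$ steps, successively give it the controls $u_{\rm b}(\varphi_{a^+}(\tau_{i-1};\bar x^+))$.

In words, the controller keeps the subtree that matches the observed disturbance and appends one stage. The appended controls are then free variables in (14), like all the others.

**Proposition 3.** Let Assumptions 1 and 2 hold, and let $\varepsilon\le\varepsilon_0$. Suppose that $\bar x\in\bar\Psi$, $\gamma=\Delta$, and $\|\xi^+-\xi\|\le\rho_1-\rho_0$. Then (U3) is well defined and $\bar x^+\in\bar\Psi$.

*Proof.* An inherited control in stage $j$ depends only on $a_1^+,\ldots,a_j^+$, as required of a plan. For $1\le j\le N-1$ and $0\le\tau\le j\Delta$, (P1) gives

$$
\|\varphi_{a^+}(\tau;\bar x^+)-\varphi_a(\tau+\Delta;\bar x)\|\le e^{Lj\Delta}(\rho_1-\rho_0)=\rho_{j+1}-\rho_j. \tag{15}
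$$

Consequently, $\psi_i^{a^+}(\bar x^+)\ge\psi_{i+r}^a(\bar x)>0$ for $i\le r(N-1)$.

For the last stage, write $y_k\triangleq\varphi_{a^+}(T-\Delta+k\eta;\bar x^+)$. We show by induction that

$$
h_{\rm b}(y_k)>\min\{\rho_{N-1}+kL\varepsilon_0\eta,\ \rho_N\},\qquad k=0,\ldots,r. \tag{16}
$$

The case $k=0$ follows from $\psi_{\rm t}^a(\bar x)>0$ and (15) with $j=N-1$.

Suppose that (16) holds for some $k<r$. Then $y_k\in\mathcal C_{\rm b}$, so $u_{\rm b}(y_k)$ is defined and

$$
h_{\rm s}(y_k)>\varepsilon_0\ge\varepsilon\ge\rho_N+M\eta. \tag{17}
$$

By (P2), the flow moves by at most $M\eta\le\varepsilon_0$ during the next step. If $h_{\rm b}(y_k)\le\varepsilon_0$, then (6) gives $h_{\rm b}(y_{k+1})\ge h_{\rm b}(y_k)+L\varepsilon_0\eta$. Otherwise, $h_{\rm b}(y_{k+1})>\varepsilon_0-M\eta\ge\rho_N$. Both cases give (16) for $k+1$.

Since $\rho_N-\rho_{N-1}\le L\Delta\rho_N\le L\Delta\varepsilon_0$, (16) with $k=r$ yields $\psi_{\rm t}^{a^+}(\bar x^+)>0$. Finally, (17) holds for all $k\le r$, so the remaining barrier functions are positive. ∎

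### C. ROBUST INVARIANCE AND THE CERTIFIED SET

The following two theorems are the main result. Together, they solve Problem 1 whenever the accuracy (8) is at most $\varepsilon_0$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\varepsilon\le\varepsilon_0$. Let $x(0)=x_0$ and $\bar x(0)=(x_0,\theta_0,0,b_0)\in\bar\Psi$. For all admissible $w$ and $d$, the closed loop (1), (12), (14), (U1)–(U3) has a solution, and every solution extends to $[0,\infty)$. For all $t\ge0$:

*(a)* $\bar x(t)\in\bar\Psi$, the optimization (14) is feasible, and $u(t)\in\mathcal U$.

*(b)* $h_{\rm s}(x(t))>0$ and $\|x(t)-\xi(t)\|\le\rho e^{L\gamma(t)}$.

*(c)* Every predicted flow has duration at least $T-\Delta$, lies in $\mathcal C_{\rm s}$, and ends in $\mathcal C_{\rm b}$.

*Proof.* We claim that each stage begins with $\bar x\in\bar\Psi$, $h_{\rm s}(x)>0$, and (4). This is true initially, with $s_0=0$.

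Suppose that it is true at the beginning of some stage. Proposition 2 keeps $\bar x$ in $\bar\Psi$ throughout that stage, and (11) with $\tau=\gamma$ gives $h_{\rm s}(\xi)>\rho_1$. The solution of (1) exists on the stage because $F$ is Lipschitz. Lemma 2 therefore yields (b).

At the end of the stage, (5) and (U1) give $\|\xi^+-\xi\|\le\rho_1-\rho_0$. Thus, Proposition 3 gives $\bar x^+\in\bar\Psi$, while (U1) and (U2) restore (4). This proves the claim.

Since every stage has length $\Delta$, solutions extend to $[0,\infty)$. Part (a) follows from Theorem 1, and (c) follows from (10) and (11). ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\varepsilon\le\varepsilon_0$. Then

$$
\{x:V_T(x)>\varepsilon\}\subseteq\mathcal X\subseteq\{x:V_T(x)>0\}. \tag{18}
$$

In particular, if $\delta=0$, then the union of $\mathcal X$ over all $(N,r)$ with $\varepsilon\le\varepsilon_0$ is exactly $\{V_T>0\}$.

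*Proof.* The first inclusion is Proposition 1 with $\gamma=0$.

For the second, let $x_0\in\mathcal X$, and let $c>0$ be the smallest barrier value of a certified initial plan. Set $d=0$, and replace (14) with $(u,\omega)=(u_{\rm p},0)$. The predicted flows and barrier values are then constant between updates, so the proof of Theorem 2 still applies. The resulting controller is a strategy.

By (15) and induction, after $k\le N-1$ updates every scenario satisfies

$$
\psi_i^a\ge c\quad\text{for }i\le r(N-k),\qquad h_{\rm b}(\varphi_a(T-k\Delta))\ge c+\rho_{N-k}.
$$

Using (11), we obtain $h_{\rm s}(\xi)\ge c+\rho_1$ throughout the first $N$ stages. Also, $h_{\rm b}(\xi)\ge c+\rho_1$ just before the update at time $T$. Since $\|x-\xi\|\le\rho_1$, the payoff in (7) is at least $c$ for every $w$. Hence, $V_T(x_0)\ge c>0$.

If $\delta=0$, then $\varepsilon\to0$ as $N\to\infty$, which gives the last statement. ∎

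**Remark 2.** For $\mathcal W=\{0\}$, there is one predicted flow, as in [1], and we may take $\sigma=0$. Theorem 2 then covers arbitrary model error of size $\delta<L\varepsilon_0e^{-LT}$, provided that $\eta$ is small. For $\delta=0$, the size of $\mathcal W$ is limited only by Assumption 2.

Theorem 3 shows that a certified plan exists. In the convex case, (14) also has access to that plan, regardless of the plan it currently holds.

**Corollary 1.** In Theorem 2, suppose that $f$ is affine, $g$ and $p$ are constant, $h_{\rm s}$ and $h_{\rm b}$ are concave, and $\alpha\ge2/\eta$. If $V_{T-\gamma(t)}(x(t))>2\varepsilon$, then for every $\hat u\in\mathcal U$ there is an $\hat\omega$ with $(\hat u,\hat\omega)\in K(\bar x(t))$.

*Proof.* Let $\xi'\triangleq\xi+g(\hat u-u_{\rm p})/\alpha$. By (2), $\|g(\hat u-u_{\rm p})\|\le2M$. Thus, Theorem 2(b) gives $\|\xi'-x\|\le(\rho+M\eta)e^{L\gamma}$, and the Lipschitz bound on $V_{T-\gamma}$ gives $V_{T-\gamma}(\xi')>\varepsilon$.

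Proposition 1 provides $\theta'$ with $(\xi',\theta',\gamma,b)\in\bar\Psi$. Set $\hat\omega\triangleq\alpha(\theta'-\theta)$. The predicted flows are affine in $(\xi,\theta)$, so each $\psi$ is concave in $(\xi,\theta)$. Therefore, the left side of (13) is at least $\alpha\psi(\xi',\theta',\gamma,b)>0$. ∎

## VI. NUMBER OF PREDICTED FLOWS

The optimization (14) has $m(D+1)$ variables and at most $D+|\mathcal A|^{N-1}$ barrier constraints. Bounding each of the first two terms of (8) by $\bar\varepsilon/2$ gives the following result.

**Corollary 2.** Let Assumptions 1 and 2 hold with $\delta=0$, let $\bar\varepsilon\in(0,\varepsilon_0]$, and choose

$$
N=\max\Big\{2,\Big\lceil\frac{2\kappa\sigma Te^{LT}}{\bar\varepsilon}\Big\rceil\Big\},\qquad r=\Big\lceil\frac{2M\Delta e^{LT}}{\bar\varepsilon}\Big\rceil .
$$

Then Theorems 2 and 3 hold with $\varepsilon\le\bar\varepsilon$, using $|\mathcal A|^{N-1}$ predicted flows. If $\mathcal W=[-1,1]^q$, then the base-2 logarithm of this number is at most

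$$
q\max\{1,\ 4\sigma Te^{LT}/\bar\varepsilon\}. \tag{19}
$$

Given the constants in the assumptions, (19) is independent of $n$ and $m$. To compare it with other methods, we use a notion of certificate that does not refer to trees.

**Definition 1.** Fix (1), $h_{\rm b}$, and the constants in Assumptions 1 and 2. A set $\mathcal P\subseteq\mathbb R^n$ *certifies* $x_0$ if the following holds. For every $\tilde h_{\rm s}$ that satisfies both assumptions and agrees with $h_{\rm s}$ near each point of $\mathcal P$, some strategy keeps $\tilde h_{\rm s}(x(t))\ge0$ on $[0,T]$, from $x_0$, for all $w$.

If a sound procedure accepts $x_0$ after evaluating $h_{\rm s}$ and its derivatives on $\mathcal P$, then $\mathcal P$ certifies $x_0$. By Theorem 3, the predicted flows of a certified plan form such a set.

**Theorem 4.** Let $c=10^{-6}$, $q\ge1$, $T\ge3$, and $\bar\varepsilon\in(0,c]$. There are a system (1) of dimension $n\le qe^T/\bar\varepsilon$, a norm, and functions $h_{\rm s},h_{\rm b}$ such that:

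*(a)* Assumptions 1 and 2 hold with $\mathcal W=[-1,1]^q$, $\delta=0$, $L=\sigma=1$, $M=5$, and $\varepsilon_0=\bar\varepsilon$.

*(b)* $V_T(0)=2\bar\varepsilon$.

*(c)* No set that certifies $0$ is contained in the union of fewer than $\exp(cqe^T/\bar\varepsilon)$ trajectories of (1).

The Appendix contains the construction. For fixed $T$, Theorem 4 matches (19) up to a constant in the exponent, jointly in $q$ and $\bar\varepsilon$. It also shows that the factor $e^{LT}$ in (19) is necessary. A gap of order $T$ remains in the exponent.

**Remark 3.** Theorem 4 is a worst-case statement over dimensions and norms. We do not claim optimality in fixed dimension, where grids are polynomial in $1/\bar\varepsilon$. Nor do we claim it for the Euclidean norm or under bounds on higher derivatives.

## VII. CONCLUDING REMARKS

Under Assumptions 1 and 2, the feasibility and invariance guarantees of [1] extend to unmeasured polytopic disturbances. The certified set approaches the full robust reach-avoid set, and the number of predicted flows has the optimal worst-case order for a fixed horizon.

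Several limitations remain. The benchmark $V_T$ depends on the given backup set and horizon. Uncertainty that multiplies the control is treated only through $d$, and hence conservatively. A certified initial plan is required, as in [1], and finding it is generally a nonconvex problem outside the setting of Corollary 1. Finally, we assume exact integration and continuous-time solution of (14), and we prove no optimality of the closed-loop cost.

## APPENDIX: PROOFS

*Proof of Proposition 2.* It suffices to treat one step $l\le r$. Let $\mathcal O$ be the set of $(\xi,\theta,\gamma)\in\mathbb R^n\times\Theta\times[\tau_{l-1},\tau_l]$ at which the functions $\psi$ in (13) are positive. These functions are continuously differentiable because (9) composes finitely many flows of continuously differentiable vector fields. Likewise, the coefficients of the objective are continuous.

First, we show that the minimizer is continuous on $\mathcal O$. Write $\hat\omega=\alpha(\hat\theta-\theta)$, so that $v=(\hat u,\hat\theta)$ ranges over the fixed compact convex set $\mathcal U\times\Theta$. At $\bar x\in\mathcal O$, let $v_*$ be the minimizer and let $v_0\triangleq(u_{\rm p},\theta)$.

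Let $\bar x_k\to\bar x$, and let $v'$ be a limit point of the corresponding minimizers. Then $v'$ is feasible at $\bar x$. For $\lambda\in(0,1]$, the point $(1-\lambda)v_*+\lambda v_0$ satisfies (13) strictly, so it is feasible at $\bar x_k$ for large $k$. Its objective value at $\bar x$ is therefore at least that of $v'$. Letting $\lambda\downarrow0$ and using uniqueness gives $v'=v_*$.

Next, extend the minimizer $(u_*,\theta_*)$ by composing it with the Euclidean projection of $(\theta,\gamma)$ onto $\Theta\times[\tau_{l-1},\tau_l]$. Peano's theorem gives a local solution of

$$
\dot\xi=F(\xi,u_*,b),\qquad\dot\theta=\alpha(\theta_*-\theta),\qquad\dot\gamma=1 .
$$

By variation of constants, $\theta(t)$ is a weighted average of its initial value and the values of $\theta_*$. Thus, $\theta(t)\in\Theta$, and the projection is inactive during the step.

Each $\psi$ depends on $(\xi,\gamma)$ only through $\varphi_a(\tau_l;\bar x)$. This point is unchanged when $\xi$ follows the plan and $\gamma$ advances at unit rate. Hence,

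$$
\frac{\partial\psi}{\partial\xi}F(\xi,u_{\rm p},b)+\frac{\partial\psi}{\partial\gamma}=0,
$$

which is the identity behind [1, Theorem 3]. It turns (13) into $\dot\psi\ge-\alpha\psi$.

Therefore, along any solution, each $\psi$ stays at least $e^{-\alpha\eta}$ times its initial value. Also, $\xi$ is bounded on the step because $F$ has linear growth. The solution remains in a compact subset of $\mathcal O$ and thus extends to $\gamma=\tau_l$. ∎

*Proof of Theorem 4.* We construct a system that records the disturbance in $qH$ registers. Let $X\triangleq ce^T/\bar\varepsilon$, so that $X\ge e^T>20$, and let $H\triangleq\lceil20X\rceil\le21X$. The state is $x=(\zeta,z,y)\in\mathbb R\times\mathbb R^q\times\mathbb R^{q\times H}$, with norm

$$
\|x\|\triangleq|\zeta|+\max_i\Big(|z_i|+\sum_{j=1}^H|y_{ij}|\Big).
$$

Its dimension is $1+q+qH\le qe^T/\bar\varepsilon$.

Let $B(s)\triangleq s^2(1-s)^2$ on $[0,1]$ and $B(s)\triangleq0$ elsewhere. Then $B$ is continuously differentiable, with $|B|\le1/16$ and $|B'|\le1/2$. Let $\phi$ be continuously differentiable and 1-Lipschitz, with $|\phi|\le2$ and $\phi(s)=s$ on $[-1,1]$. Take $g=0$ and

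$$
\dot\zeta=1,\qquad\dot z_i=w_i,\qquad\dot y_{ij}=\frac1H\big[\phi(Hy_{ij})+B(H\zeta-j+1)\phi(Hz_i)\big].
$$

At each state, $B(H\zeta-j+1)$ and its derivative vanish for all but at most one $j$. Thus, a tangent vector $(\tilde\zeta,\tilde z,\tilde y)$ changes row $i$ of $\dot y$ by at most $|\tilde\zeta|+|\tilde z_i|+\sum_j|\tilde y_{ij}|$ in the $\ell_1$ norm. This gives $L=1$. The bounds $M=5$ and $\sigma=1$ hold everywhere.

Let $h_{\rm s}\equiv2\bar\varepsilon$ and $h_{\rm b}\triangleq\zeta-T+1$. Since $h_{\rm b}'F=1$, parts (a) and (b) follow.

Next, let $\chi\in\{-1,1\}^{q\times H}$. Apply $w_i=\chi_{ij}$ on the first half of $[(j-1)/H,j/H]$ and $w_i=-\chi_{ij}$ on the second half. Apply $w=0$ after time $1$. On interval $j$, we have $Hz_i=\chi_{ij}\min\{s,1-s\}$, where $s=Ht-j+1$.

The equation for $y_{ij}$ is linear while $|Hy_{ij}|\le1$. Its solution satisfies $|y_{ij}|\le e^T/H^2\le1/H$ on $[0,T]$, so it remains in that range. Since

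$$
\int_0^1B(s)\min\{s,1-s\}\,{\rm d}s=\frac{11}{960}>\frac1{100},
$$

the state $x_\chi$ reached at time $T-2$ has $y_{ij}=\chi_{ij}\lambda_j$, where $\lambda_j\ge e^{T-3}/(100H^2)$ does not depend on $\chi$.

By Hoeffding's inequality, a Hamming ball of radius $H/4$ contains at most a fraction $e^{-H/8}$ of $\{-1,1\}^H$. Greedy selection therefore yields at least $e^{H/8}$ words at mutual Hamming distance greater than $H/4$. Choose each row of $\chi$ from these words. This gives at least $e^{qH/8}$ states $x_\chi$, with mutual distance at least

$$
2\cdot\frac H4\cdot\frac{e^{T-3}}{100H^2}\ge\frac{10^6\,\bar\varepsilon}{4200\,e^3}>11\bar\varepsilon .
$$

Hence, the closed balls $\mathcal B_\chi$ of radius $5\bar\varepsilon$ about these states are at least $\bar\varepsilon$ apart. They are also disjoint from $\mathcal C_{\rm b}$.

Suppose that $\mathcal P$ misses some $\mathcal B_\chi$. Let $\tilde h_{\rm s}$ be the convolution of $\min\{2\bar\varepsilon,\|x-x_\chi\|-2\bar\varepsilon\}$ with a smooth probability density supported in the ball of radius $\bar\varepsilon$. Then $\tilde h_{\rm s}$ is smooth and 1-Lipschitz, and it equals $h_{\rm s}$ outside $\mathcal B_\chi$. Thus, it satisfies both assumptions and agrees with $h_{\rm s}$ near each point of $\mathcal P$. However, $\tilde h_{\rm s}(x_\chi)<0$, and the disturbance can force the state to $x_\chi$. So $\mathcal P$ does not certify $0$.

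A certifying set must therefore meet every $\mathcal B_\chi$. These balls lie in the slab $|\zeta-T+2|\le5\bar\varepsilon$. A trajectory spends at most $10\bar\varepsilon$ time units in the slab and travels at most $50\bar\varepsilon$ there, so it meets at most $51$ balls. The number of trajectories is thus at least

$$
e^{qH/8}/51\ge e^{2.5qX}/51\ge e^{qX},
$$

which proves (c). ∎
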